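\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ps}{P_{\mathrm{succ}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Sharp accuracy bounds for defeatist search with $k$-d trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-d tree stores $n$ points of $\R^d$ in rectangular cells of $n_0$ points
each, and defeatist search answers a nearest neighbor query by looking in one
cell. Bazzani and Dasgupta showed that, for round-robin splits and product
distributions with marginal densities bounded below, it succeeds with
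probability $\OO(n_0/n)$ when $d\in\Omega(\log^3 n)$. This is the rate of random
guessing. For the same trees and distributions we prove the bound
$(n_0/n)^{1-\OO(\sqrt{(\log n)/d})}$, with no restriction on $d$. We show that
this is tight for uniform data once $d$ exceeds a large multiple of $\log n$, and
we find the exact constant in the exponent. In particular, the transition to
random guessing occurs at dimension $\Theta(\log^2(n/n_0)\log n)$. For a random
query we also remove both structural assumptions. We bound the success
probability for every distribution of bounded density, however dependent its
coordinates, and for every rule for choosing split coordinates, including rules
that inspect the whole data set. The dependence on the density bound is optimal
up to a constant in the exponent.
\end{abstract}

\section{Introduction}

A $k$-d tree \cite{Bentley1975} organizes $n$ points in $\R^d$ by repeated
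halving. Each node picks a coordinate and cuts its points at their median in
that coordinate. After $L=\log(n/n_0)$ levels, space has been divided into boxes
holding $n_0$ points each. The \emph{round-robin} rule picks the coordinates in
cyclic order. Many implementations instead pick one at random, or examine the
data and pick the one of largest variance or spread.

\emph{Defeatist search} sends a query $q$ down to its leaf and reports the
closest of the points stored there. Let $\Ps$ be the probability that this is
the true nearest neighbor. Inspecting $n_0$ points at random would succeed with
probability $n_0/n$, so the ratio of $\Ps$ to $n_0/n$ measures what the tree
contributes.

Bazzani and Dasgupta \cite[Theorem~2]{BD2026} proved that this ratio is bounded
when $d\in\Omega(m^{-1}\log^3 n)$, the tree is round-robin, and the data comes
from a product distribution on $[0,1]^d$ with marginal densities at least $m$.
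Their theorem gives no information in lower dimensions, and it does not say
whether $\log^3 n$ is the true threshold. Its proof needs a fixed set of unsplit
coordinates that is independent of the tree. No such set need exist when the
coordinates are dependent or when the splits are chosen from the data. We address
each of these points.

First, under their distributional assumptions we prove that, for every query and
every dimension,
\begin{equation}\label{eq:intro1}
\Ps\le\frac{n_0}{n}\exp\left(cL\sqrt{\frac{\ln n}{md}}\right)
\end{equation}
(Theorem~\ref{thm:product}). This contains their theorem. For fixed $m$, it gives
$\Ps\le(n_0/n)^{1-o(1)}$ as soon as $d/\log n\to\infty$, and it replaces their
leading constant by $1+o(1)$ when $d/(L^2\log n)\to\infty$.

Second, we treat an arbitrary distribution on $[0,1]^d$ with density at most $M$
and an arbitrary split rule, with the query drawn from the same distribution as
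the data (Theorem~\ref{thm:general}). For round-robin or random splits we get
\begin{equation}\label{eq:intro2}
\Ps\le\OO\left(\frac{n_0+\log n}{n}\right)
\exp\left(c\ln(nM)\sqrt{\frac{\ln n}{d}}\right).
\end{equation}
If $M$ is polynomial in $n$, then every split rule, even the best one for the
given data set, has $\Ps\in\OO((n_0+\log n\log d)/n)$ once
$d\in\Omega(\log^3 n\log\log n)$. For product distributions the factor
$\log\log n$ is not needed.

Third, we show that \eqref{eq:intro1} and \eqref{eq:intro2} are tight up to the
constants in their exponents (Theorem~\ref{thm:exact}). For uniform data and a
uniform query, as $n\to\infty$ and $d/\log n\to\infty$,
\begin{equation}\label{eq:intro3}
\Ps=(1+o(1))\,\frac{n_0}{n}
\exp\left(\Big(\frac{\sqrt{15}}{4}+o(1)\Big)L\sqrt{\frac{\ln n}{d}}\right).
\end{equation}
In this range, therefore, $\Ps\in\OO(n_0/n)$ if and only if
$d\in\Omega(L^2\log n)$. For $n_0\le\sqrt n$ this shows that the hypothesis
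$d\in\Omega(\log^3 n)$ of \cite{BD2026} is necessary for their conclusion.

The closest earlier work is \cite{BD2026}, and the proof of
Theorem~\ref{thm:product} starts from its reduction to a ratio of tail
probabilities. There the ratio is controlled in the range where the tails are
Gaussian. We control it well beyond that range, and from both sides.
Theorem~\ref{thm:general} uses a different method, which transports the queries
in each cell to the uniform distribution. Other analyses concern different
questions. Friedman, Bentley, and Finkel \cite{FBF1977} and Arya, Mount, and
Narayan \cite{AMN1996} study the cost of search with backtracking. Pestov
\cite{Pestov2013} uses concentration of measure to bound this cost from below for
general metric trees. Dasgupta and Sinha \cite{DS2013} describe a particular data
set on which all coordinate splits are poor. Panigrahy \cite{Panigrahy2008}
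analyzes defeatist search for $d\le\log n$, with a query planted near a data
point. Lower bounds for locality sensitive hashing \cite{MNP2007,OWZ2014} suggest
the form of \eqref{eq:intro1}, if one thinks of a query and its nearest neighbor
as having correlation about $\sqrt{(\log n)/d}$. Those bounds, however, concern a
planted pair and a partition chosen independently of it.

Our results have some limits. Theorem~\ref{thm:general} averages over the query,
and for constant $n_0$ it comes only within logarithmic factors of random
guessing. We do not know whether the factor $\log\log n$ above is needed. The
bounds become trivial when $d$ is below a constant multiple of $\log n$, and we do
not study search with backtracking.

\section{Preliminaries}

We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural one.
Constants in $\OO(\cdot)$ are absolute. The standard normal distribution function
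and density are $\Phi$ and $\phi$, and $\lambda$ is the uniform distribution on
the cube.

The data points $p_1,\dots,p_n$ are iid from an absolutely continuous
distribution $\mu$, so ties have probability zero. As in \cite{BD2026},
$L=\log(n/n_0)$ is a positive integer. A node with $N$ points and split
coordinate $j$ takes the $(N/2)$-th smallest $j$-th coordinate as its threshold,
and sends $x$ left when $x_j$ is at most the threshold. The leaf cell containing
$x$ is $C(x)$. Thus $\Ps$ is the probability that the nearest neighbor of $q$ lies
in $C(q)$.

A \emph{route} is a sequence $\pi\in([d]\times\{\text{left},\text{right}\})^L$.
Together with the data it determines a box $C_\pi$: at each step, split the
remaining points at the median of the named coordinate and keep the named side.
Let $J_\pi$ be the set of coordinates named by $\pi$. The box $C_\pi$ constrains
only these coordinates and depends only on these coordinates of the data.

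A \emph{split rule} is any measurable way of choosing the split coordinates. It
may use the entire data set and independent random bits, but not the query. It
\emph{has at most $R$ routes} if, once the random bits are fixed, there is a set
$\Pi$ of at most $R$ routes, not depending on the data, that always contains the
route of every leaf. Round-robin and random selection have at most $2^L$ routes.
Every rule has at most $(2d)^L$.

Two elementary facts will be used repeatedly. For $U$ uniform on $[0,1]$,
\begin{equation}\label{eq:var}
\Var\big((U-x)^2\big)=\tfrac1{180}+\tfrac13\big(x-\tfrac12\big)^2 .
\end{equation}
For $p$ uniform on $[-\frac12,\frac12]^d$, a fixed vector $\delta$, and $u>0$,
Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
P(\ip{\delta}{p}>u)\le\exp(-2u^2/\|\delta\|^2).
\end{equation}

\section{Lower Bounds}

Following \cite{BD2026}, we call a result a lower bound when it shows that the
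search performs poorly. The first one holds for every query. The second holds for
a random query and needs neither independent coordinates nor a particular split
rule.

\subsection{Product Distribution Lower Bound}

\begin{theorem}\label{thm:product}
Let $\mu$ be an absolutely continuous product distribution on $[0,1]^d$, fix any
$q\in[0,1]^d$, and put $\sigma^2=\Var(\|p_1-q\|^2)$. For an absolute constant $c$
and all $n$, $n_0$, and $d$, the round-robin tree satisfies
\[
\Ps\le\frac{n_0}{n}\exp\left(\frac{cL\sqrt{\ln n}}{\sigma}\right).
\]
If the marginal densities are at least $m$, then $\sigma^2\ge md/180$, so
\eqref{eq:intro1} holds.
\end{theorem}

\begin{proof}
The last claim follows from \eqref{eq:var} and $\Var(Z)=\min_a\E(Z-a)^2$, applied
to each coordinate.

Let $c_1,c_2$ be the constants of Lemma~\ref{lem:tail}, and let $c_0$ be a large
absolute constant. If $\sigma^2\le c_0\ln n$, the claimed bound is at least $1$
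for $c\ge\sqrt{c_0}$. So assume $\sigma^2>c_0\ln n$. Each coordinate contributes
at most $1/4$ to $\sigma^2$. Hence $d>L$, and only the first $L$ coordinates are
split. Write $\|p_i-q\|^2=Y_i+X_i$, where $Y_i\in[0,L]$ comes from those
coordinates. The $X_i$ are iid with a continuous distribution function $F$ and
variance $v\ge\sigma^2-L/4\ge\sigma^2/2$.

We begin with the reduction of \cite{BD2026}. The set of $n_0$ indices in $C(q)$
is independent of $(X_1,\dots,X_n)$. If $p_i$ is the nearest neighbor, then
$X_i\le\min_{k\ne i}X_k+L$. So with $X_*=\min_{k\ge2}X_k$,
\begin{equation}\label{eq:reduction}
\Ps\le n_0\,\E F(X_*+L).
\end{equation}

The variable $U=F(X_*)$ is the minimum of $n-1$ independent uniform variables on
$[0,1]$. Put $\beta=c_2L/\sqrt v$. Inequality \eqref{eq:tailupper} of
Lemma~\ref{lem:tail} applies at $X_*$ unless $U<e^{1-c_1v}$, an event of
probability at most $ne^{1-c_1v}$. Therefore
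\begin{equation}\label{eq:twoterms}
n\,\E F(X_*+L)\le n^2e^{1-c_1v}
+\E\left[nU\exp\left(\beta\sqrt{1+\ln(1/U)}\right)\right].
\end{equation}
For $c_0$ large, the first term is at most $e^{-c_1v/2}\le v^{-1/2}\le\beta$.

Multiplying the density of $U$ by $nu$ gives $n(n-1)u(1-u)^{n-2}$. This is the
density of the second smallest of $n$ uniform variables, which we call $U'$. Since
$P(U'\le u)\le nu$, the variable $1+\ln(1/U')$ is stochastically dominated by
$T+Z$, where $T=1+\ln n\le3\ln n$ and $Z$ is exponential with mean $1$. For $c_0$
large we have $\beta/(2\sqrt T)\le1/2$, because $L\le2T$. Using
$\sqrt{T+Z}\le\sqrt T+Z/(2\sqrt T)$, the second term of \eqref{eq:twoterms} is at
most
\[
\E e^{\beta\sqrt{T+Z}}\le\frac{e^{\beta\sqrt T}}{1-\beta/(2\sqrt T)}
\le e^{2\beta\sqrt T}.
\]
Thus $n\,\E F(X_*+L)\le\beta+e^{2\beta\sqrt T}\le e^{3\beta\sqrt T}$. Since
$\beta\sqrt T\le c_2L\sqrt{6\ln n}/\sigma$, the theorem follows from
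\eqref{eq:reduction}.
\end{proof}

\subsection{Bounded Density Lower Bound}

\begin{theorem}\label{thm:general}
Let the data and the query be iid from any distribution $\mu$ on $[0,1]^d$ with
density at most $M$, and let the split rule have at most $R$ routes. Put
$t=\ln(nM)$, $K=\ln(nR)$, and $S=\sqrt{t(t+K)}$. For an absolute constant $c$ and
all $n$, $n_0$, and $d$,
\[
\Ps\le\frac{\big(\sqrt{n_0}+3\sqrt K\big)^2}{n}
\exp\left(cS\sqrt{\frac{\ln n}{d}}\right).
\]
If $\mu$ is a product distribution, the same bound holds with $S=t$.
\end{theorem}

For round-robin and random splits we may take $K\le2\ln n$, which gives
\eqref{eq:intro2}. For any rule we may take $K=\ln n+L\ln(2d)$. The leading factor
is $(1+o(1))n_0/n$ when $n_0/K\to\infty$.

The proof shows that knowing the cell of the query says little about which point
is its nearest neighbor. A query conditioned on its cell can be turned into a
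uniform point of the cube by a short displacement. This changes each difference of
squared distances to the data by only $\OO(S)$. It then remains to count the data
points that come within $\OO(S)$ of being nearest to a uniform query.

In this subsection we translate the cube to $Q=[-\frac12,\frac12]^d$. For
$s\ge0$, define the enlarged Voronoi cell
\[
V_i^s=\{x\in Q:\|x-p_i\|^2\le\|x-p_k\|^2+s\text{ for all }k\},
\qquad V_i=V_i^0 .
\]
Moving $x$ to $x+\delta$ decreases $\|x-p_i\|^2-\|x-p_k\|^2$ by exactly
$2\ip{\delta}{p_i-p_k}$. In particular, for $x,y\in Q$,
\begin{equation}\label{eq:move}
y\in V_i^s\ \text{ and }\ \max_k|\ip{x-y}{p_k}|\le u
\quad\Longrightarrow\quad x\in V_i^{s+4u}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix the random bits of the rule, and let $\Pi$ be its set of routes. Put
$w=(n_0+3\sqrt{Kn_0}+3K+1)/n$. We may assume that $w\le1$ and
$cS\sqrt{(\ln n)/d}<\ln n$, since otherwise the claimed bound is at least $1$. As
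$S\ge t\ge\ln n$, the second assumption gives $t\le S<d/c^2$.

Take $s\in\OO(S)$ and $\xi$ from Lemma~\ref{lem:transport}. Given the data, the
probability of success is
\[
\sum_{i=1}^n\mu(C(p_i)\cap V_i)
\le\Big(\max_{\pi\in\Pi}\mu(C_\pi)\Big)\sum_{i=1}^n\lambda(V_i^s)+n\xi .
\]
By Lemma~\ref{lem:mass}, the maximum exceeds $w$ with probability at most $1/n$.
For $c$ large, we have $s\le d/320$ and $n^3M\le e^{3t}\le e^{d/204800}$. Then
Lemma~\ref{lem:ties} gives $\E\sum_i\lambda(V_i^s)\le A+1/n$, where
$A=\exp(320s\sqrt{2(\ln n)/d})$. Hence
\[
\Ps\le\frac1n+w\Big(A+\frac1n\Big)+\frac{3}{n^3}\le\Big(w+\frac3n\Big)A .
\]
Finally, $nw+3\le(\sqrt{n_0}+3\sqrt K)^2$ because $K\ge\ln4>1$.
\end{proof}

The first lemma carries out the displacement. The cell depends on the data, so
the displacement does too. However, it depends on at most $L$ coordinates of each
data point, and the other coordinates supply the randomness we need.

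\begin{lemma}\label{lem:transport}
In either case of Theorem~\ref{thm:general}, there are a positive number
$s\in\OO(S)$ and a function $\xi\ge0$ of the data with $\E\xi\le3n^{-4}$ such that
\[
\mu(C_\pi\cap V_i)\le\mu(C_\pi)\,\lambda(V_i^s)+\xi
\qquad\text{for all }\pi\in\Pi\text{ and }i\in[n].
\]
\end{lemma}

\begin{proof}
Let $\eta=n^{-4}$ and $r=\sqrt{\ln(M/\eta^3)}\le\sqrt{12t}$. Fix a finite grid on
$Q$ of mesh at most $\eta/(2dM)$. Round the faces of $C_\pi$ outward to obtain a
closed grid box $B_\pi\supseteq C_\pi$. Then $\mu(B_\pi)\le\mu(C_\pi)+\eta$.

For each grid box $B$ with $\mu(B)\ge\eta$, the distribution $\mu(\cdot\mid B)$
has density at most $M/\eta$. Lemma~\ref{lem:coupling} provides a pair
$y_B\sim\mu(\cdot\mid B)$ and $x_B\sim\lambda$ whose difference
$\delta_B=x_B-y_B$ satisfies $P(\|\delta_B\|>r)\le\eta$. Draw these finitely many
pairs independently of the data.

Put $u=r\sqrt{\frac12\ln(2nMR/\eta)}$. Let $E_\pi$ be the event that
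\[
\mu(B_\pi)\ge\eta,\qquad\|\delta_{B_\pi}\|\le r,\qquad\text{and}\qquad
|\ip{\delta_{B_\pi}}{p_k}|>L/2+u\ \text{ for some }k .
\]
Consider this event for one fixed $k$. Its probability is at most $M$ times what
it would be if $p_k$ alone were drawn from $\lambda$. In that modified experiment,
condition on all the pairs $(y_B,x_B)$, on the other data points, and on the
coordinates of $p_k$ in $J_\pi$. This determines $B_\pi$, and hence
$\delta_{B_\pi}$ when it is defined. The coordinates in $J_\pi$ contribute at most
$L/2$ in absolute value to the inner product. The other coordinates of $p_k$ are
still independent and uniform, so \eqref{eq:hoeffding} applies to them. Summing
over $k$,
\[
P(E_\pi)\le2nMe^{-2u^2/r^2}=\eta/R .
\]

Set $s=2L+4u$ and $\xi=2\eta+\sum_{\pi\in\Pi}P(E_\pi\mid\text{data})$. Then
$\E\xi\le3\eta$. Also $s\in\OO(\sqrt{t(t+K)})$, because $L\le2t$ and
$\ln(2nMR/\eta)\le5t+K$. Now fix the data and write $B=B_\pi$. If $\mu(B)<\eta$,
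then $\mu(C_\pi\cap V_i)\le\xi$. Otherwise \eqref{eq:move} shows that $y_B\in V_i$
implies $x_B\in V_i^s$, unless $\|\delta_B\|>r$ or $E_\pi$ occurs. So
\begin{align*}
\mu(C_\pi\cap V_i)&\le\mu(B)\,P(y_B\in V_i\mid\text{data})\\
&\le\mu(B)\,\lambda(V_i^s)+\eta+P(E_\pi\mid\text{data})
\le\mu(C_\pi)\,\lambda(V_i^s)+\xi .
\end{align*}

It remains to obtain $s\in\OO(t)$ when $\mu$ is a product distribution. Given the
data, a sample from $\mu(\cdot\mid C_\pi)$ becomes a sample from $\mu$ when its
coordinates in $J_\pi$ are redrawn. This displacement has inner product at most
$L/2$ in absolute value with every data point. By \eqref{eq:move},
\[
\mu(C_\pi\cap V_i)\le\mu(C_\pi)\,\mu(V_i^{2L}).
\]
Now only the pair $(y_Q,x_Q)$ is needed. Put
$u_0=r\sqrt{\frac12\ln(2nM/\eta)}\in\OO(t)$. Let $E$ be the event that
$\|\delta_Q\|\le r$ and $\max_k|\ip{\delta_Q}{p_k}|>u_0$. The density bound and
\eqref{eq:hoeffding} give $P(E)\le\eta$. By \eqref{eq:move} again,
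$\mu(V_i^{2L})\le\lambda(V_i^s)+\xi$ with $s=2L+4u_0$ and
$\xi=\eta+P(E\mid\text{data})$.
\end{proof}

The next lemma counts near ties for a uniform query. It is similar in spirit to
anticoncentration bounds for Gaussian maxima \cite{CCK2015}. If $p_1$ is almost
the nearest neighbor, a small push of the query makes it the nearest neighbor. In
Gaussian coordinates the push is a translation, whose effect on probabilities is
easy to bound.

\begin{lemma}\label{lem:ties}
If the data is iid with density at most $M$ on $Q$ and $0<s\le d/320$, then
\[
\E\sum_{i=1}^n\lambda(V_i^s)
\le\exp\left(320s\sqrt{\frac{2\ln n}{d}}\right)+n^2Me^{-d/204800}.
\]
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector independent of the data. Let
$\omega\in\{-1,1\}^d$ be the vector of signs of $p_1$, and let $\tau=320s/d\le1$.
Define
\[
x_j=\Phi(g_j)-\tfrac12,\qquad x'_j=\Phi(g_j+\tau\omega_j)-\tfrac12,
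\qquad\delta=x'-x .
\]
Then $x$ is uniform on $Q$ and independent of the data. By symmetry, the quantity
to be bounded is $nP(x\in V_1^s)$.

Every product $\delta_jp_{1,j}$ is nonnegative. If $|g_j|\le1$ and
$|p_{1,j}|\ge1/4$, it is at least $\tau\phi(2)/4\ge\tau/80$. Were $p_1$ uniform,
each $j$ would meet these two conditions independently with probability more than
$1/3$. By Hoeffding's inequality and the density bound, at least $d/4$ indices
meet them, except with probability $Me^{-d/72}$. In that case
$\ip{\delta}{p_1}\ge\tau d/320=s$.

For $k\ge2$, the point $p_k$ is independent of $\delta$, and
$\|\delta\|^2\le\tau^2d$. By \eqref{eq:hoeffding} and the density bound,
\[
P(\ip{\delta}{p_k}>s/2)\le Me^{-s^2/(2\tau^2d)}=Me^{-d/204800}.
\]
Outside these $n$ exceptional events, $2\ip{\delta}{p_1-p_k}\ge s$ for all
$k\ge2$, so $x\in V_1^s$ implies $x'\in V_1$. Thus
\begin{equation}\label{eq:push}
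P(x\in V_1^s)\le P(x'\in V_1)+nMe^{-d/204800}.
\end{equation}

Let $a=\tau\sqrt d$ and $Z=\ip{g}{\omega}/\sqrt d$, which is standard normal.
Given the data, translating $g$ by $\tau\omega$ multiplies its density by
$e^{aZ-a^2/2}$. Also $P(x\in V_1)=1/n$. H\"older's inequality gives, for any
$\rho>1$,
\[
P(x'\in V_1)=\E\big[\one_{x\in V_1}e^{aZ-a^2/2}\big]
\le n^{-1+1/\rho}\,e^{(\rho-1)a^2/2}.
\]
With $\rho=1+\sqrt{2\ln n}/a$, this is at most $n^{-1}e^{a\sqrt{2\ln n}}$.
Substitute into \eqref{eq:push} and multiply by $n$.
\end{proof}

The last lemma says that no route leads to a heavy cell. It is a form of the
classical distribution-free property of blocks cut out by order statistics
\cite{Tukey1947}. We include a short proof, which also accounts for the median
points that stay in the tree.

\begin{lemma}\label{lem:mass}
Let $\Pi$ be a fixed set of at most $R$ routes, and let $K=\ln(nR)$. With
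probability at least $1-1/n$, every $\pi\in\Pi$ has
$\mu(C_\pi)\le(n_0+3\sqrt{Kn_0}+3K+1)/n$.
\end{lemma}

\begin{proof}
Fix $\pi$ and an integer $k\ge1$. Draw $k$ extra points $p_{n+1},\dots,p_{n+k}$
from $\mu$. The probability that they all lie in $C_\pi$ is $\E[\mu(C_\pi)^k]$.

Let $I_0=[n+k]$. For $l=1,\dots,L$, sort $I_{l-1}$ by the coordinate named in step
$l$ of $\pi$. Let $I_l$ consist of the first $n2^{-l}+k$ indices if the step goes
left, and of the last $n2^{-l}+k$ if it goes right. This construction treats all
$n+k$ points alike, so $I_L$ is a uniformly random subset of size $n_0+k$.

Suppose the extra points all lie in $C_\pi$. By induction, $I_l$ then consists of
the extra points and the data points that survive $l$ steps. Indeed, these
$n2^{-l}+k$ points are exactly the members of $I_{l-1}$ on the kept side of the
$l$-th threshold. In particular $I_L$ contains all the extra indices. Hence
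\[
\E[\mu(C_\pi)^k]\le\binom{n_0+k}{k}\Big/\binom{n+k}{k}
\le\Big(\frac{n_0+k}{n}\Big)^k .
\]
By Markov's inequality, $\mu(C_\pi)>e^{K/k}(n_0+k)/n$ with probability at most
$e^{-K}=1/(nR)$. For $k=\lceil K+\sqrt{Kn_0}\rceil$,
\[
e^{K/k}(n_0+k)\le(1+2K/k)(n_0+k)\le n_0+3\sqrt{Kn_0}+3K+1 .
\]
Summing the failure probabilities over $\Pi$ gives the lemma.
\end{proof}

\section{Upper Bounds}

We now compute $\Ps$ for a family of distributions that matches both lower
bounds. For an integer $b\ge1$ with $bL\le d$, divide the first $bL$ coordinates
into the \emph{blocks} $\{j,j+L,\dots,j+(b-1)L\}$, for $j\in[L]$. Let $\mu_b$ be
the uniform distribution on $[0,1]^d$ conditioned on the event that, within each
block, all coordinates lie on the same side of $1/2$. Then $\mu_1$ is uniform, and
$\mu_b$ has density at most $M=2^{(b-1)L}$. Under $\mu_b$, each coordinate is
uniform, and the blocks and the remaining coordinates are mutually independent.

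\begin{theorem}\label{thm:exact}
Let the data and the query be iid from $\mu_b$, let the tree be round-robin, and
put $\Gamma=bL\sqrt{(\ln n)/d}$. For each $\epsilon>0$ there is a constant $c$,
depending only on $\epsilon$, for which
\[
\left|\ln\Big(\frac{n}{n_0}\Ps\Big)-\frac{\sqrt{15}}{4}\,\Gamma\right|
\le\epsilon(1+\Gamma)
\qquad\text{whenever}\qquad n\ge c\ \text{ and }\ d\ge cb^2\ln n .
\]
\end{theorem}

The case $b=1$ is \eqref{eq:intro3}. Some fixed query does at least as well as a
random one, so Theorem~\ref{thm:product} is tight up to the value of its constant.
In the critical window $d\sim\alpha L^2\ln n$, with $\alpha$ fixed and
$L\to\infty$, the advantage over random guessing converges to the factor
$\exp(\sqrt{15/(16\alpha)})$.

For general $b$ we have $bL=\log(Mn/n_0)$. So when $\log n\le n_0\le\sqrt n$, the
exponent in \eqref{eq:intro2} is tight up to a constant. This remains true until
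$\log M$ reaches order $\sqrt{d\log n}$, which is also the order at which
\eqref{eq:intro2} becomes trivial.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
It suffices to show that the left side is $o(1+\Gamma)$ along every sequence of
parameters with $n\to\infty$ and $b^2(\ln n)/d\to0$. Put $s=bL$. Along such a
sequence, $s=o(d)$ and $\Gamma=o(L)$.

Write $\|p_i-q\|^2=Y_i+X_i$, where $Y_i\in[0,s]$ comes from the first $s$
coordinates. Condition on $q$ and on the first $s$ coordinates of the data. This
determines the $Y_i$ and the set $I=\{i:p_i\in C(q)\}$. The $X_i$ are then iid,
and by \eqref{eq:var} their variance is
\[
v=\sum_{j>s}\left(\tfrac1{180}+\tfrac13\big(q_j-\tfrac12\big)^2\right),
\]
which eventually lies in $[d/360,d]$. Let $\theta=\sqrt{2(\ln n)/v}$. Uniformly in
$q$, we have $\theta\to0$ and $\theta s=\Theta(\Gamma)=o(\ln n)$. Apply
Lemma~\ref{lem:softmax}, sum over $i\in I$, and take expectations. This gives
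\begin{equation}\label{eq:G}
\Ps=\frac{n_0}{n}\,e^{o(1+\Gamma)}\,\E G,
\qquad\text{where}\qquad
G=\frac{\frac1{n_0}\sum_{i\in I}e^{-\theta Y_i}}
{\frac1n\sum_{i\in[n]}e^{-\theta Y_i}} .
\end{equation}
We always have $|\ln G|\le\theta s$. If $L$ is bounded, then $\Gamma\to0$ and
$G\to1$ uniformly, and we are done. By passing to subsequences, we may therefore
assume $L\to\infty$.

Fix a small $\kappa>0$. The variance $v$ is a sum of $d-s$ iid terms in $[0,1]$
with mean $\frac1{180}+\frac1{36}=\frac1{30}$. Since $L\le s=o(d)$, Hoeffding's
inequality shows that eventually $|30v/d-1|\le\kappa$ with probability at least
$1-e^{-L}$. On this event, $\theta s=(\sqrt{60}+\OO(\kappa))\Gamma$.

Suppose that this event and the event of Lemma~\ref{lem:typical} both occur. The
exceptional indices of that lemma contribute at most
$e^{-\kappa^2L/4}=o(e^{-\theta s})$ to either average in $G$. Hence
\[
\ln G=\theta s\Big(\frac16-\frac1{24}+\OO(\kappa)\Big)+o(1)
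=\Big(\frac{\sqrt{15}}4+\OO(\kappa)\Big)\Gamma+o(1).
\]
The probability that one of the two events fails is at most $3e^{-\kappa^2L/4}$.
Since $G\le e^{o(L)}$ always, this case contributes $o(1)$ to $\E G$. It follows
that $\ln\E G=(\sqrt{15}/4+\OO(\kappa))\Gamma+o(1)$. As $\kappa$ can be
arbitrarily small, \eqref{eq:G} gives the theorem.
\end{proof}

The following lemma describes how the first $s$ coordinates affect the identity of
the nearest neighbor. It is an approximate version of the logit formula, which is
exact for Gumbel noise \cite{McFadden1974}.

\begin{lemma}\label{lem:softmax}
Let $X_1,\dots,X_n$ be iid copies of a sum of independent $[0,1]$-valued
variables, with continuous distribution function $F$ and variance $v$. Let
$\theta=\sqrt{2(\ln n)/v}$, let $s\ge1$, and let $y_1,\dots,y_n\in[0,s]$. If
$n\to\infty$, $\theta\to0$, and $\theta s=o(\ln n)$, then, uniformly in all other
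parameters,
\[
P\Big(X_i+y_i=\min_k(X_k+y_k)\Big)
=\frac{e^{-\theta y_i}}{\sum_ke^{-\theta y_k}}\;e^{o(1+\theta s)} .
\]
\end{lemma}

\begin{proof}
Let $H=-\ln F$, let $\rho=2\theta s+\sqrt{\ln n}=o(\ln n)$, and let
$u_\pm=e^{\pm\rho}/n$. Consider any $x$ with $F(x)\in[u_-,u_+]$, so that
$H(x)=(1+o(1))\ln n$.

We first check that $H=(1+o(1))\ln n$ throughout $[x-s,x+s]$. Since $\theta\to0$,
inequality \eqref{eq:tailupper} applies at every $z$ with $H(z)\le2\ln n$. It gives
$H(z)-H(z+s)=\OO(\theta s)=o(\ln n)$. Taking $z=x$ handles $[x,x+s]$. For
$z\in[x-s,x]$, it shows that $H(z)\le2\ln n$ implies $H(z)\le(1+o(1))\ln n$. By
continuity of $F$, the function $H$ cannot reach $2\ln n$ on this interval, which
proves the claim.

Now apply \eqref{eq:tailsharp}. We have $v^{-1/2}=o(\theta)$ and
$h/v=\OO(\theta^2)=o(\theta)$. So for $|y|\le s$,
\begin{equation}\label{eq:local}
F(x+y)=F(x)\,e^{\theta y+o(1+\theta s)}\qquad\text{and}\qquad F(x+y)=o(1).
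\end{equation}

The probability in the lemma is $\E f(X_i)$, where
$f(x)=\prod_{k\ne i}(1-F(x+y_i-y_k))$ is nonincreasing. Put
$\Sigma=\sum_{k\ne i}e^{\theta(y_i-y_k)}$, so that
$ne^{-\theta s}/2\le\Sigma\le ne^{\theta s}$. By \eqref{eq:local}, there is a
nonnegative $\zeta=o(1+\theta s)$ such that
\[
\exp\big(-F(x)\Sigma e^{\zeta}\big)\le f(x)
\le\exp\big(-F(x)\Sigma e^{-\zeta}\big)
\qquad\text{when }F(x)\in[u_-,u_+].
\]
The choice of $\rho$ ensures that $u_-\Sigma e^\zeta\to0$, and that eventually
$u_+\Sigma e^{-\zeta}\ge e^{\sqrt{\ln n}-2}\ge3\ln n$. In particular
$f(x)\le n^{-3}$ when $F(x)>u_+$. Since $F(X_i)$ is uniform and
$\Sigma=n^{1+o(1)}$,
\[
(1-o(1))\frac{e^{-\zeta}}{\Sigma}
=\int_{u_-}^{u_+}e^{-u\Sigma e^\zeta}\,du
\le\E f(X_i)\le u_-+\frac{e^\zeta}{\Sigma}+n^{-3}
=(1+o(1))\frac{e^\zeta}{\Sigma}.
\]
The fraction in the lemma equals $1/(1+\Sigma)=(1-o(1))/\Sigma$, as required.
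\end{proof}

It remains to find the typical values of $Y_i$ inside and outside the cell of the
query. Medians near the leaves need not be close to $1/2$ when $n_0$ is small, so
the proof ignores a small fraction of the levels.

\begin{lemma}\label{lem:typical}
In the setting of Theorem~\ref{thm:exact}, let $s=bL$ and
$Y_i=\sum_{j\le s}(p_{i,j}-q_j)^2$. Let $\kappa\in(0,1)$, and let $L$ be large
enough in terms of $\kappa$. With probability at least $1-2e^{-\kappa^2L/4}$, both
of the following hold.
\begin{enumerate}
\item All but an $e^{-\kappa^2L/4}$ fraction of the data points have
$|Y_i-s/6|\le\kappa s$.
\item All but an $e^{-\kappa^2L/4}$ fraction of the data points in $C(q)$ have
$|Y_i-s/24|\le\kappa s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry and Markov's inequality, it suffices to show that
\begin{align}
P(|Y_1-s/6|>\kappa s)&\le e^{-\kappa^2L/2},\label{eq:typ1}\\
P\big(p_1\in C(q),\ |Y_1-s/24|>\kappa s\big)&\le2^{-L}e^{-\kappa^2L/2}.
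\label{eq:typ2}
\end{align}
The variable $Y_1$ is a sum of $L$ independent block contributions, each in
$[0,b]$ with mean $b/6$. Hoeffding's inequality bounds the left side of
\eqref{eq:typ1} by $2e^{-2\kappa^2L}$, which is enough.

For \eqref{eq:typ2}, let $\gamma=\kappa^2/100$ and $L'=\lfloor(1-\gamma)L\rfloor$.
A node in the first $L'$ levels has at least $2^{\gamma L}$ points. Given the
coordinates split earlier, their values in the current split coordinate are iid
uniform. By Hoeffding's inequality, all thresholds in these levels are within
$\gamma$ of $1/2$, except with probability
$2^{L+1}\exp(-2\gamma^22^{\gamma L})\le4^{-L}$.

Let $A_j$ be the event that $p_{1,j}$ and $q_j$ are on the same side of $1/2$, or
that one of them is within $\gamma$ of $1/2$. When the thresholds are as above,
$p_1\in C(q)$ implies $A_j$ for every $j\le L'$.

Write the contribution of block $j$ to $Y_1$ as $b(Z_j+1/24)$, so that
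$Y_1-s/24=b\sum_jZ_j$. Each $Z_j$ lies in $[-1/24,23/24]$. The points $p_{1,j}$ and
$q_j$ are on the same side of $1/2$ with probability $1/2$. Given this, each
coordinate of the block contributes the squared difference of two independent
uniform points in an interval of length $1/2$, so $Z_j$ has conditional mean $0$.
Hoeffding's lemma then gives
\[
\E\big[e^{\pm\kappa Z_j}\one_{A_j}\big]\le\tfrac12e^{\kappa^2/8}+4e\gamma
\le\tfrac12e^{\kappa^2/8+22\gamma}.
\]
For the at most $\gamma L+1$ indices $j>L'$, we use
$\E e^{\pm\kappa Z_j}\le e\le\frac12e^2$. The pairs $(Z_j,\one_{A_j})$ are
independent, so the exponential Markov inequality bounds the left side of
\eqref{eq:typ2} by
\[
4^{-L}+2\cdot2^{-L}\exp\left(-\kappa^2L+\tfrac18\kappa^2L+24\gamma L+2\right).
\]
For large $L$, this is at most $2^{-L}e^{-\kappa^2L/2}$.
\end{proof}

\section{Technical Lemmas}

The first lemma is proved by Cram\'er's classical method of exponential tilting.
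See \cite{FGL2015} for closely related expansions. We use the Berry--Esseen
theorem \cite[Chapter~XVI]{Feller1971} in the following form. A sum of independent
centered variables $W_j$ with total variance $\sigma^2$ has a distribution
function uniformly within $\OO(\sigma^{-3}\sum_j\E|W_j|^3)$ of
$\Phi(\cdot/\sigma)$. When all $|W_j|\le1$, this error is $\OO(1/\sigma)$.

\begin{lemma}\label{lem:tail}
There are absolute constants $c_1\in(0,1]$ and $c_2\ge1$ with the following
property. Let $X$ be a finite sum of independent $[0,1]$-valued variables, with
variance $v$ and distribution function $F$, and let $H=-\ln F$. Suppose that
$h=H(x)+1\le c_1v$. Then for every $x'\ge x$,
\begin{equation}\label{eq:tailsharp}
H(x)-H(x')=\int_x^{x'}\sqrt{\frac{2H(u)}{v}}\,du
+\OO\left((x'-x)\Big(\frac1{\sqrt v}+\frac hv\Big)+\sqrt{\frac hv}\right).
\end{equation}
In particular, for every $s\ge1$,
\begin{equation}\label{eq:tailupper}
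F(x+s)\le F(x)\exp\big(c_2s\sqrt{h/v}\big).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:tailupper} follows from \eqref{eq:tailsharp}, because $H$ is
nonincreasing and $1\le h\le v$. Note that $v\ge1/c_1$, so we can make $v$ as large
as we need. By splitting $[x,x']$ at $\E X$, it suffices to prove
\eqref{eq:tailsharp} when $x\ge\E X$ and when $x'\le\E X$.

If $x\ge\E X$, the Berry--Esseen theorem gives $F(x)\ge1/4$ and
$F(x')-F(x)=\OO((x'-x+1)/\sqrt v)$. Then both $H(x)-H(x')$ and the integral are
$\OO((x'-x+1)/\sqrt v)$, which is enough.

Now let $x'\le\E X$. Put $W=\E X-X$ and $\Lambda(\theta)=\ln\E e^{\theta W}$. Let
$\E_\theta$ denote expectation after reweighting by $e^{\theta W-\Lambda(\theta)}$.
Under this measure the summands are still independent, and $W$ has mean
$\Lambda'(\theta)$ and variance $\sigma_\theta^2=\Lambda''(\theta)$. The third
central moment of each summand is at most its variance in absolute value. Hence
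$|\Lambda'''|\le\Lambda''$, and for $0\le\theta\le1$,
\begin{equation}\label{eq:cumulant}
e^{-\theta}\le\frac{\sigma_\theta^2}{v}\le e^\theta,\qquad
e^{-\theta}\,\frac{v\theta^2}{2}\le I(\theta)\le e^{\theta}\,\frac{v\theta^2}{2},
\end{equation}
where $I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)
=\int_0^\theta u\Lambda''(u)\,du$.

Let $x_\theta=\E X-\Lambda'(\theta)$, which decreases continuously from $\E X$.
Undoing the reweighting,
\begin{equation}\label{eq:tilt}
F(x_\theta)=e^{-I(\theta)}\,
\E_\theta\big[e^{-\theta(W-\Lambda'(\theta))}\one_{W\ge\Lambda'(\theta)}\big].
\end{equation}
In particular,
\begin{equation}\label{eq:chernoff}
H(x_\theta)\ge I(\theta)\ge v\theta^2/(2e).
\end{equation}

Define $\Psi(z)=\int_0^\infty e^{-zu}\phi(u)\,du$ for $z\ge0$. Directly from the
integral, $\Psi(z)=\Theta(1/(1+z))$ and $|\Psi'(z)|=\OO(1/(1+z)^2)$. So
$|(\ln\Psi)'(z)|=\OO(1/(1+z))$. The function of $W$ in \eqref{eq:tilt} has total
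variation at most $2$. By the Berry--Esseen theorem, its expectation is
\[
\Psi(\theta\sigma_\theta)+\OO(1/\sigma_\theta)
=\Psi(\theta\sigma_\theta)\big(1+\OO(\theta+v^{-1/2})\big).
\]
By \eqref{eq:cumulant} and the bound on $(\ln\Psi)'$, replacing $\sigma_\theta$ by
$\sqrt v$ changes $\ln\Psi(\theta\sigma_\theta)$ by $\OO(\theta)$. So there is an
absolute $\theta_0\in(0,1]$ such that, for $\theta\le\theta_0$ and $v$ large,
\begin{equation}\label{eq:expansion}
H(x_\theta)=J(\theta)+\OO(\theta+v^{-1/2}),
\qquad\text{where}\qquad J(\theta)=I(\theta)-\ln\Psi(\theta\sqrt v).
\end{equation}

With $z=\theta\sqrt v$, equations \eqref{eq:cumulant} and \eqref{eq:expansion} give
$2H(x_\theta)=z^2+\OO(\theta z^2+1+z)$. Considering $z\le1$ and $z>1$ separately,
we get $\sqrt{2H(x_\theta)}=z+\OO(1+\theta z)$. Therefore
\begin{equation}\label{eq:slope}
\frac{J'(\theta)}{\Lambda''(\theta)}=\theta+\OO(v^{-1/2})
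=\sqrt{\frac{2H(x_\theta)}{v}}+\OO(v^{-1/2}+\theta^2).
\end{equation}

Choose $c_1<\theta_0^2/(2e)$. By \eqref{eq:chernoff}, $H(x)<H(x_{\theta_0})$, so
every point of $[x,x']$ equals $x_\theta$ for some $\theta\le\theta_0$. By
\eqref{eq:chernoff} again, this $\theta$ has $\theta^2\le2eh/v$. Since
$dx_\theta/d\theta=-\Lambda''(\theta)$, integrating \eqref{eq:slope} over
$x_\theta\in[x,x']$ gives the difference of the values of $J$ at the two
endpoints. Applying \eqref{eq:expansion} at both endpoints yields
\eqref{eq:tailsharp}.
\end{proof}

The second lemma is a standard consequence of concentration of measure.

\begin{lemma}\label{lem:coupling}
Let $\nu$ be a distribution on a unit cube with density at most $D$, let
$\eta\in(0,1)$, and let $r=\sqrt{\ln(D/\eta^2)}$. There is a coupling of
$y\sim\nu$ and $x\sim\lambda$ with $P(\|x-y\|>r)\le\eta$.
\end{lemma}

\begin{proof}
For a closed set $A$, let $A^r$ be the set of points of the cube within distance
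$r$ of $A$. Strassen's theorem \cite{Strassen1965} says that the coupling exists
provided that $\nu(A)\le\lambda(A^r)+\eta$ for every closed $A$. This is clear when
$\nu(A)\le\eta$, so assume $\nu(A)>\eta$. Then $\lambda(A)>\eta/D$.

The standard Gaussian measure $\gamma_d$ satisfies
$\int e^{\operatorname{dist}(g,B)^2/4}\,d\gamma_d(g)\le1/\gamma_d(B)$ for every
Borel set $B$ \cite{Maurey1991}. Applying $\Phi$ in each coordinate sends
$\gamma_d$ to $\lambda$, and this map is $\frac12$-Lipschitz. So the preimages of
$A$ and of the complement of $A^r$ are at distance at least $2r$. It follows that
$\lambda(A)(1-\lambda(A^r))\le e^{-r^2}=\eta^2/D$. Hence
$\lambda(A^r)+\eta\ge1\ge\nu(A)$.
\end{proof}

\end{document}
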